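# The Price of Extension: Incremental Schemas, Exact Invariants, and the Accuracy of Private Microdata

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Census TopDown algorithm was designed around two requirements: published records may only be extended with new attributes, and the final records must agree exactly with public knowledge. Its authors showed that deciding whether both can be met is NP-complete. We ask how accurate the output can be, in the worst case and with unlimited computation, when each release is made without access to the later attributes.

For a fixed number of releases, either requirement alone costs only logarithmic error per cell. Together they can cost exponential error. Suppose the row and column totals of an $r\times c$ table are public in every locale ($r\ge3$, $c\ge4$), and location is added last. For $\epsilon\le1/4$, there are instances with $2^{\Omega(rc)}/\epsilon$ people on which the expected error of every $\epsilon$-differentially private mechanism is a constant fraction of the population.

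For exact public marginals we prove a dichotomy. The error is logarithmic if the marginals are collapsible onto every released schema. Otherwise it is exponential in $q$ when every attribute has at least $q$ values and $q$ is large. For bounds on nested or disjoint counts, which include the invariants TopDown was designed to enforce, the optimal error of two releases under approximate differential privacy is $\sqrt k/\epsilon$ up to logarithmic factors, where $k$ is the number of cells released first. For general families of linear queries, one combinatorial parameter determines the best constant $\kappa$ in an error bound $\kappa/\epsilon$, up to a factor polynomial in the table size.

## 1. INTRODUCTION

A statistical agency often publishes in waves. A first file describes each person by a few attributes, and later files add more. Some statistics, called invariants, are also published without noise. Users expect the files to agree with each other and with the invariants.

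Abowd et al. [1] formalized this situation for differential privacy (DP) while developing the TopDown algorithm for the 2020 U.S. Census. They named the two requirements *incremental schema extension* and *consistency with public knowledge*. Their central object is a complete set of *implied constraints*: conditions on an early release that hold exactly when it can be extended to a table satisfying the invariants.

### 1.1 Feasible Extension versus Accurate Extension

Implied constraints guarantee that some extension exists. An agency needs one that is close to the true table.

It is natural to expect that this comes for free. In a single release, one can add noise and move to the nearest consistent table. This at most doubles the error, because the true table is a candidate. The argument fails in a second wave: the true table does not extend the noisy first release, so it is no longer a candidate. We show that in general no other argument or algorithm can take its place.

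### 1.2 How Public Knowledge Amplifies Noise

**EXAMPLE 1.** *A national histogram is released first, and location is added later. Let $u\in\{0,1\}$ be a count in a hamlet and $v\in[0,2\Lambda]$ a count in a city, with $\Lambda$ large. Suppose that, given the invariants, the national histogram determines $v-\Lambda u$. Consider four tables:*

| Table | $u$ | $v$ | National histogram |
|---|---|---|---|
| $X^+$ | 1 | $2\Lambda$ | $h$ |
| $X$ | 0 | $\Lambda$ | $h$ |
| $Y$ | 1 | $\Lambda$ | $h'$ |
| $Y^-$ | 0 | 0 | $h'$ |

*The first release commits the publisher to a value $\phi$ of $v-\Lambda u$. The city count published later must then lie in $[\phi,\phi+\Lambda]$. A publisher who sees $h$ has to allow for $X^+$, and so needs $\phi$ near $\Lambda$ or above. One who sees $h'$ has to allow for $Y^-$, and so needs $\phi$ near $0$ or below. An accurate publisher therefore distinguishes $X$ from $Y$, although these tables differ only in the hamlet.*

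Ordinary row and column totals can create exactly this situation, with $\Lambda$ exponential in the size of the national histogram.

### 1.3 Contributions of the Paper

- **An exponential barrier.** In the two-marginal problem that Abowd et al. proved NP-complete, the optimal error is exponential in the number of first-wave cells, up to a logarithmic factor in the exponent and an additive logarithmic term. This requires $r\ge3$, $c\ge4$ and $\epsilon\le1/4$ (Theorems 1 and 2).
- **A dichotomy for exact marginals.** A simple condition on the invariants and the release order separates logarithmic from exponential error as all domains grow. The good cases are exactly those in which the obvious implied constraints are always complete (Theorem 3).
- **Near-optimal error for network-flow invariants.** For two waves under approximate DP, we give a mechanism with error $\sqrt k/\epsilon$ up to logarithmic factors, and a matching lower bound (Theorem 4). Fitting noisy cells to complete implied constraints can instead incur error of order $k/\epsilon$.
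- **A general parameter.** For any family of linear queries and any number of waves, we determine the best coefficient of $1/\epsilon$ up to a factor polynomial in the table size (Theorem 5).

These are worst-case, information-theoretic results. We do not claim that our mechanisms run in polynomial time.

Section 2 sets up the model and Section 3 discusses earlier work. Section 4 states the barrier, Section 5 analyzes a basic algorithm, and Section 6 collects tools. Section 7 treats the three classes of public knowledge. Section 8 returns to census invariants, and Section 9 concludes. The theorems are proved in the appendices.

## 2. PROBLEM STATEMENT

### 2.1 Notation

A table $T$ has $n$ records over a schema $S$ with finite record domain $\Omega$. The number $n$ is public. A *schedule* with $w$ waves is a chain $S^0\subset\dots\subset S^{w-1}=S$. We write $T^t$ for the projection of $T$ onto $S^t$, $H^t$ for its histogram, and $H=H^{w-1}$. Let $k$ be the number of cells of $H^0$, and $K$ the total number of cells in all waves.

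Public knowledge is a set $\mathcal C$ of linear constraints satisfied by the true histogram. A histogram on $S$ is *valid* if it has nonnegative integer entries, has total $n$, and satisfies $\mathcal C$. A table is valid if its histogram is. A histogram on $S^t$ is *extendable* if it is a marginal of a valid histogram. In the language of [1], it satisfies a complete set of implied constraints.

### 2.2 Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(T)\in V]\le e^\epsilon\Pr[\mathcal M(T')\in V]+\delta$$
for all events $V$ and all tables differing in one record. When $\delta=0$ it is $\epsilon$-DP [16]. As in [1], $\mathcal C$ is a fixed public input.

One might object that privacy should be demanded only between tables that satisfy the invariants [6, 11, 20]. Theorems 1 and 4(b) hold under the following weak requirement of that kind.

**Definition 1.** *A release is $\epsilon$-stable if, for any two valid tables differing in $d$ records, its distributions are within total variation distance $\epsilon d$.*

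Under $(\epsilon,\delta)$-DP, changing one record moves the output by at most $(e^\epsilon-1+2\delta)/(e^\epsilon+1)\le\epsilon/2+\delta$ in total variation. Hence $(\epsilon,\delta)$-DP with $\delta\le\epsilon/2$ implies $\epsilon$-stability.

### 2.3 Problem Statement

**Definition 2.** *An incremental mechanism knows $n$, $\mathcal C$ and the schedule. In wave $t$ it receives $T^t$ and publishes an extendable histogram $\widetilde H^t$ that has all earlier releases as marginals. Its error on a valid table is*
$$\max_t\|\widetilde H^t-H^t\|_\infty .$$

The mechanism may keep secret state and use unlimited time. DP refers to the joint distribution of all releases.

**Problem 1 (Accurate Extension).** *For a given class of public knowledge, find the smallest worst-case expected error of a private incremental mechanism.*

This is the External Consistency problem of [1] with an accuracy objective. It covers any publisher whose later attributes are not yet available. It also covers the TopDown algorithm of [1], whose national histogram depends only on national measurements and public knowledge.

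## 3. RELATED WORK

The closest work is [1], which studies whether an extension exists and gives no error bounds. We know of no earlier lower bound on the error caused by combining its two requirements.

Enforcing consistency by postprocessing goes back to Barak et al. [7]. Abowd et al. [2] showed that producing microdata has an accuracy cost even in one release. Cohen et al. [12] analyzed a simplified TopDown, and Ghazi et al. [19] improved its postprocessing by combining measurements across the hierarchy. Boninsegna and Silvestri [9] bounded the error of a top-down algorithm that fits in the maximum norm. We use their fitting rule and level-by-level analysis. Bun et al. [10] studied synthetic records that are extended over time, and [27] does so while preserving the number of records. Privacy definitions that accommodate invariants are studied in [6, 11, 20].

Three-way tables are known to have very large minimal moves. This was shown by De Loera and Onn [14], and exponential examples were given by Berstein and Onn [8]. Our doubling construction is in that tradition. Our contribution is to turn such a move into a lower bound for every private mechanism. Collapsibility was characterized by Asmussen and Edwards [4] for log-linear models. It differs from acyclicity, which governs the computational complexity of marginal consistency [5].

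Our flow mechanism uses the median mechanism of Roth and Roughgarden [25], in the offline form of Gupta, Roth and Ullman [23]. The new ingredient is the family of queries it answers. The matching lower bound is a reconstruction argument in the style of Dinur and Nissim [15]. Our other upper bounds use sign-compatible decompositions from integer programming [13, 18, 21].

## 4. HARDNESS RESULTS

In the *two-marginal problem*, $S^0=\{R_1,R_2\}$ has $r\times c$ cells and the second wave adds a location $L$. The histograms of $R_1$ and of $R_2$ are public in every locale. This is the setting of Theorem 2 of [1].

**THEOREM 1.** *Let $r\ge3$, $c\ge4$, $0<\epsilon\le1/4$, and*
$$s=\left\lfloor\frac{r-1}2\right\rfloor\left\lfloor\frac{c-1}3\right\rfloor\ \ge\ \frac{rc}{24}.$$
*There is a two-marginal instance with $6s+1$ locales and $n\ge2^s/(2\epsilon)$ people with the following property. Every incremental mechanism whose first release is $\epsilon$-stable has, on some valid table, error at least $n/56$ with probability at least $1/4$.*

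The proof is in Appendix A. The second release need not be private at all.

For example, take $r=11$, $c=13$ and $\epsilon=1/4$. The instance has 121 locales and about 29 million people, and the error in a single cell exceeds half a million.

In terms of record length the barrier is doubly exponential. For $r=c=2^{d/4}$, a record fits in $d$ bits, and constant relative error persists at a population of at least $2^{2^{d/2}/24}$. The next section shows that dropping either requirement gives error $O(d/\epsilon)$.

## 5. THE FITTING ALGORITHM

The following algorithm is an idealized TopDown. It measures cells directly and solves one integer problem per wave, where [1] uses least squares followed by rounding.

> **Algorithm 1: $\mathrm{Fit}_p$, for $p\in\{1,\infty\}$.** In wave $t$:
>
> 1. Compute $H^t+\eta^t$. The entries of $\eta^t$ are independent integers, taking the value $z$ with probability proportional to $e^{-\epsilon|z|/(2w)}$.
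> 2. Call a histogram on $S^t$ a *candidate* if it is extendable and has the earlier releases as marginals.
> 3. Publish a candidate nearest to $H^t+\eta^t$ in the $\ell_p$ norm, breaking ties by a fixed rule.

A candidate always exists. Each histogram has $\ell_1$ sensitivity 2, so the algorithm is $\epsilon$-DP. Each noise entry has mean absolute value at most $2w/\epsilon$, and
$$\mathbb E\|\eta^t\|_\infty=O\big(w\log(2|\Omega|)/\epsilon\big).\tag{1}$$

Each requirement is cheap by itself. If the whole table is available at the start, the publisher can choose one valid histogram minimizing the largest deviation from all the measurements. Its error is at most $2\max_t\|\eta^t\|_\infty$. If instead only $n$ is public, Theorem 3(a) below gives error $O(w^2\log(2|\Omega|)/\epsilon)$.

With both requirements, the algorithm nearly matches Theorem 1.

**THEOREM 2.** *For the two-marginal problem with any number of locales and $k=rc$, $\mathrm{Fit}_\infty$ has expected error*
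$$O\!\left(\frac{Bk\log(2k)+\log(2|\Omega|)}{\epsilon}\right),$$
*where $B=(2k+1)^k$. If $r=2$, one may take $B=c$.*

The proof is in Appendix B. The exponential behavior thus begins when the smaller attribute has three values, the same threshold as in the NP-completeness result of [1].

## 6. MATHEMATICAL TOOLS

### 6.1 Flows and Laminar Families

Consider a directed graph with integer arc bounds $l\le u$ and integer node supplies $b$ summing to zero. Hoffman's theorem [26] says that an integer flow with net outflows $b$ exists within the bounds if and only if
$$b(W)\le u(\mathrm{out}\,W)-l(\mathrm{in}\,W)\quad\text{for every node set }W.\tag{2}$$
Here $\mathrm{out}\,W$ and $\mathrm{in}\,W$ are the arcs leaving and entering $W$. A function applied to a set means its sum over that set.

A family of sets is *laminar* if any two members are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular [26].

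### 6.2 Zero-Sum Lists

By the Steinitz lemma [22], a zero-sum list of vectors in $[-1,1]^k$ can be ordered so that all partial sums lie in $[-k,k]^k$. In a minimal zero-sum list the nonempty partial sums are distinct. So a minimal zero-sum list in $\{0,\pm1\}^k$ has length at most $(2k+1)^k$.

### 6.3 Private Selection

If scores have sensitivity at most 1, choosing an option with probability proportional to $\exp(\epsilon_0\cdot\text{score}/2)$ is $\epsilon_0$-DP [24]. An adaptive sequence of $\tau$ such choices is $(\epsilon',\delta)$-DP [17] for
$$\epsilon'=\epsilon_0\sqrt{2\tau\ln(1/\delta)}+\tau\epsilon_0(e^{\epsilon_0}-1).\tag{3}$$

## 7. PUBLIC KNOWLEDGE THAT PERMITS ACCURATE EXTENSION

### 7.1 Exact Marginals

Let $\mathcal F$ be a family of subsets of $S$, with $\emptyset\in\mathcal F$. Suppose the public knowledge consists of the marginal on each $F\in\mathcal F$. A release on $U\subseteq S$ must have the correct marginal on every $F\cap U$. We call these the *obvious constraints*.

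**Definition 3 (Collapsibility [4]).** *Join two attributes of $S\setminus U$ if some member of $\mathcal F$ contains both. The boundary $\partial D$ of a connected component $D$ consists of the attributes of $U$ that share a member of $\mathcal F$ with an attribute of $D$. The family $\mathcal F$ is collapsible onto $U$ if every boundary is contained in a member of $\mathcal F$.*

In the two-marginal problem the only component is $\{L\}$. Its boundary $\{R_1,R_2\}$ lies in no public marginal, so collapsibility fails. Every failure has the same consequence.

**THEOREM 3.** *Fix $S$, $\mathcal F$ and a schedule, and let $0<\epsilon\le1$.*

*(a) Suppose $\mathcal F$ is collapsible onto every $S^t$. Then, for all domain sizes and public values, the obvious constraints are complete in every wave, and $\mathrm{Fit}_\infty$ has expected error $O(w^2\log(2|\Omega|)/\epsilon)$.*

*(b) Otherwise, suppose every attribute has at least $q\ge7\cdot2^{|S|}$ values. Then there are public values for which the obvious constraints are incomplete. There are also public values for which every $\epsilon$-DP incremental mechanism has expected error at least $a2^{bq}/\epsilon$ on some valid table. The constants $a,b>0$ depend only on $|S|$.*

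The proof is in Appendix C.

### 7.2 Network Flows

Call public knowledge *laminar* if it consists of lower and upper bounds on the number of records in each member of a laminar family of subsets of $\Omega$. Exact counts and structural zeros are special cases. So are the group-quarters constraints that [1] handles with network flows.

#### 7.2.1 An Example

Even here, fitting to complete implied constraints can concentrate the noise of the whole first wave in a few cells.

**EXAMPLE 2.** *The first wave has buckets $1,\dots,p,\alpha,\beta$, so $k=p+2$. For each $i\le p$ there are two regions of $M$ people, with $M$ even. One is open only to $\{i,\alpha\}$ and in fact contains only bucket $i$. The other is open only to $\{i,\beta\}$ and in fact contains only $\beta$. A last region of $2pM$ people is open to $\{\alpha,\beta\}$ and is split evenly.*

*If bucket $i$ is undercounted by $d_i\ge0$, at least $d_i$ people of bucket $\alpha$ must be placed in its first region. So the errors in the total of $\alpha$ and in its count in the last region add up to at least $\sum_i d_i$.*

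*The same $H^0$ also arises from a table with at least $M/2$ people in every open cell. Hence, with probability tending to one as $M\to\infty$, fitting only has to correct the total. Either version of $\mathrm{Fit}$ then moves the noisy counts by at most $|\sum_i\eta^0_i|+k$ in $\ell_1$. This has mean $O(\sqrt k/\epsilon+k)$, while the negative parts of the noise have total mean of order $k/\epsilon$. For large $k$ and $M$ and small $\epsilon$, the expected error is $\Omega(k/\epsilon)$.*

#### 7.2.2 The General Case

A better mechanism measures how much room the true data leave across the cuts of a network.

Add $\Omega$ and all singletons to the laminar family. Make a node for each member and a node for each cell of $H^0$. Draw an arc from each first-wave cell to each singleton that it contains, and from each member other than $\Omega$ to its parent. There are at most $3|\Omega|$ arcs.

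Each arc carries the count of a set of records. Give it integer bounds $0\le l\le u\le n$, using the public bounds where there are any. For a first-wave histogram $G$, let $b_G$ put supply $G[z]$ at cell $z$ and supply $-n$ at $\Omega$. Feasible integer flows for $b_G$ are exactly the valid extensions of $G$.

Let $J=(J^+,J^-)$ be a pair of arc sets with $|J|=|J^+|+|J^-|\ge1$. Say that a node set $W$ *fits* $J$ if $J^+\subseteq\mathrm{out}\,W$ and $J^-\subseteq\mathrm{in}\,W$. Whenever some $W$ fits $J$, define the *cut query*
$$\psi_J(G)=\max_{W\text{ fits }J}\Big[b_G(W)-u(\mathrm{out}\,W\setminus J^+)+l(\mathrm{in}\,W\setminus J^-)\Big].$$
It depends only on $G$ and on public knowledge, and it has sensitivity at most 1. Cut queries do for accuracy what implied constraints do for feasibility.

**LEMMA 1.** *Let $G$ be extendable and let $E\ge0$ be an integer. Suppose $\psi_J(G)\le\psi_J(H^0)+E|J|$ for every cut query. Then every valid extension of $H^0$ is within $\ell_\infty$ distance $E$ of a valid extension of $G$.*

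The number of cut queries of size $j$ is exponential in $j$, but the tolerance is linear in $j$. That is exactly the trade-off that private selection can afford.

**THEOREM 4.** *Consider two waves and laminar public knowledge. Let $0<\epsilon\le1/2$ and $0<\delta\le\epsilon/2$.*

*(a) Some $(\epsilon,\delta)$-DP incremental mechanism has expected error*
$$O\!\left(\frac{\sqrt{k\log(2n)\log(1/\delta)}\;\log(2n|\Omega|)}{\epsilon}\right).$$

*(b) For every $k\ge2$ there is an instance with $|\Omega|=O(k^3)$ and $n=O(k^3/\epsilon)$, whose public knowledge consists of region totals and structural zeros, on which every incremental mechanism with an $\epsilon$-stable first release has worst-case expected error at least $\sqrt{k-1}/(170\epsilon)$.*

Lemma 1 and Theorem 4 are proved in Appendix D.

### 7.3 General Linear Queries

Fix a schedule, and let $|\Omega|\ge2$. Let $\mathcal Q$ be a finite family of integer linear queries that includes every cell of every wave. Public knowledge *from $\mathcal Q$* consists of lower and upper bounds, possibly equal, on any of these queries.

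The *price* $\kappa(\mathcal Q)$ is the infimum of the numbers $\kappa$ with the following property: for all $\epsilon\in(0,1]$ and all public knowledge from $\mathcal Q$, some $\epsilon$-DP incremental mechanism has expected error at most $\kappa/\epsilon$ on every valid table.

A *move* is an integer vector on $\Omega$ with sum zero. Write $g\sqsubseteq z$ if $Q(g)$ lies between $0$ and $Q(z)$ for every $Q\in\mathcal Q$. A nonzero move is *primitive* if it is minimal among nonzero moves in this order. The primitive moves form a finite set, a Graver basis [21].

Let $g^t$ be the marginal of $g$ on $S^t$, and let $t(g)$ be the first wave with $g^t\ne0$. Define
$$\Gamma=\max_{g\text{ primitive}}\frac{\max_t\|g^t\|_\infty}{\|g^{t(g)}\|_1}.$$
This compares the eventual size of an indivisible change with its size when it first becomes visible.

**THEOREM 5.** *For every such family,*
$$\Gamma/2\le\kappa(\mathcal Q)\le4wK\Gamma,$$
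*and $\mathrm{Fit}_1$ achieves the upper bound. If the queries other than cells count the members of a laminar family, then $\Gamma\le1/2$.*

The proof is in Appendix E. Unlike the earlier lower bounds, this one uses privacy for tables that violate the invariants.

## 8. APPLICATIONS TO CENSUS INVARIANTS

**The enforced invariants.** Section 8.2.1 of [1] enforces state populations, block-level bounds on householders and on group-quarters populations by type and sex, and cell-level structural zeros. Any two of these record sets are nested or disjoint. Theorem 4 therefore applies to two waves. For any number of waves, Theorem 5 bounds the error by $2wK/\epsilon$, independently of the population. That bound is too coarse for production use, but it rules out exponential amplification.

**The order of release.** Take the invariants of the two-marginal problem. If $\{R_1,L\}$ is released first, the remaining attribute has boundary $\{L\}$, and the error is logarithmic. If $\{R_1,R_2\}$ is released first, it can be exponential. Invariants and release schedules should therefore be chosen together.

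**Adding invariants.** For two waves, publishing the marginal on each boundary exactly makes any family collapsible. This restores logarithmic error, at the privacy cost of further exact disclosure.

## 9. CONCLUSIONS AND FUTURE WORK

An early release can satisfy every implied constraint and still exclude every accurate final release. In the worst case, no private mechanism avoids this. For exact marginals over large domains, collapsibility says exactly when the problem arises. For laminar invariants, measuring cuts gives nearly optimal error in two waves.

Several questions remain. Theorem 3 does not classify schemas in which some attributes stay small while others grow. We do not know whether the rate in Theorem 4 can be achieved in polynomial time, under pure DP, or over many waves. Our hard instances are also highly structured, and it would be useful to have checkable conditions that exclude them.

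# APPENDIX

## A. PROOF OF THEOREM 1

**Swaps.** Number the rows and columns from 0. A *swap* is an $r\times c$ matrix with $+1$ at two opposite corners of a rectangle, $-1$ at the other two, and zeros elsewhere. For $i,j\ge1$, let $[i,j]$ be the swap with $+1$ at $(i,j)$ and $(0,0)$. For distinct $i,i'\ge1$ and distinct $j,j'\ge1$, the following are also swaps:
$$-[i,j],\qquad[i,j]-[i,j'],\qquad[i,j]-[i',j],\qquad[i,j]-[i',j]-[i,j']+[i',j'].$$

**Doubling.** Place a grid of $s$ disjoint $2\times3$ tiles away from row 0 and column 0. Number them along a snake, so that consecutive tiles use the same rows or the same columns. Name the cells of tile $j$
$$\begin{matrix}A_j&O_j&D_j\\ B_j&C_j&Z_j\end{matrix}$$
up to a permutation of its three columns. Choose the permutations so that $A_{j+1}$ shares a row or a column with $O_j$.

Give weight $2^{s-j}$ to each of the five swaps
$$[B_j]-[A_j],\quad[C_j]-[B_j],\quad[D_j]-[A_j],\quad-[Z_j],\quad[O_j]-[C_j]-[D_j]+[Z_j].$$
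Their sum is $[O_j]-2[A_j]$. For $j<s$, also give weight $2^{s-j}$ to the swap $[A_{j+1}]-[O_j]$. With $\Lambda=2^s$, the weighted sum of all these swaps telescopes to $[O_s]-\Lambda[A_1]$.

Finally, add $g_{\rm city}=[A_1]$ with weight $\Lambda$ and $g_{\rm ham}=-[O_s]$ with weight 1. We now have $6s+1$ swaps $g_\ell$, with weights $\lambda_\ell$ satisfying
$$\sum_\ell\lambda_\ell g_\ell=0,\qquad\sum_\ell\lambda_\ell=7\Lambda-6.\tag{4}$$

Let the matrix $f$ equal $2^{j-1}$ on $A_j,B_j,C_j,D_j$, equal $2^j$ on $O_j$, and vanish elsewhere. Then
$$\langle f,g_{\rm city}\rangle=1,\qquad\langle f,g_{\rm ham}\rangle=-\Lambda,\qquad\langle f,g_\ell\rangle=0\text{ for all other }\ell.\tag{5}$$

**Public knowledge.** Fix an integer $M\ge1$ and create a locale for each swap. Put $N_{\rm ham}=M$, and $N_\ell=2M\lambda_\ell$ for the other locales. In locale $\ell$, each of the two rows and two columns of $g_\ell$ has public total $N_\ell$. All other totals are zero.

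A valid histogram has some number $x_\ell\in\{0,\dots,N_\ell\}$ in both positive cells of $g_\ell$, and $N_\ell-x_\ell$ in both negative cells. Every such vector $x$ is valid. Its national histogram is a constant plus $\sum_\ell x_\ell g_\ell$. By (5),
$$\phi=x_{\rm city}-\Lambda x_{\rm ham}$$
is a function of the national histogram. The population $n=2\sum_\ell N_\ell$ lies between $4M\Lambda$ and $28M\Lambda$.

**Four tables.** Let $X$ have $x_{\rm ham}=0$ and $x_\ell=M\lambda_\ell$ elsewhere. Obtain $Y$ by setting $x_{\rm ham}=M$, which changes $2M$ records. Put
$$X^+=X+M\lambda,\qquad Y^-=Y-M\lambda.$$
All four are valid. By (4), we can order the records so that $X^+$ has the same first-wave table as $X$, and $Y^-$ has the same first-wave table as $Y$.

Let $\widetilde\phi$ be the value of $\phi$ in the first release. The final release satisfies
$$\widetilde\phi\le\widetilde x_{\rm city}\le\widetilde\phi+M\Lambda.$$
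The true city count is $2M\Lambda$ in $X^+$ and $0$ in $Y^-$. The error is therefore at least $M\Lambda/2$ with probability at least
$$p=\Pr_X[\widetilde\phi\le M\Lambda/2]\ \text{ on }X^+,\qquad p'=\Pr_Y[\widetilde\phi>M\Lambda/2]\ \text{ on }Y^-.\tag{6}$$

Take $M=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$. Stability gives $p+p'\ge1-2M\epsilon\ge1/2$, so one of the two probabilities is at least $1/4$. Also $M\Lambda/2\ge n/56$ and $n\ge\Lambda/(2\epsilon)$. ∎

## B. PROOF OF THEOREM 2

Let $e=\widetilde H^0-H^0$. Since $H^0$ is a candidate, $\|e\|_\infty\le2\|\eta^0\|_\infty$. Let $H'$ be any valid extension of $\widetilde H^0$.

An integer matrix with zero row and column sums is a sum of simple alternating cycles that agree with it in sign. Each cycle is a matrix in $\{0,\pm1\}^k$. Decompose $H'-H$ in this way in every locale. Also decompose $-e$, using at most $\|e\|_1$ cycles.

All these cycles together sum to zero. Partition them into minimal zero-sum lists. By Section 6.2, each list has length at most $(2k+1)^k$. If $r=2$, each cycle corresponds to an ordered pair of columns. A minimal list is then a simple directed cycle on the columns, so its length is at most $c$.

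Keep only the lists that contain a term of $-e$. They contain at most $B\|e\|_1$ locale cycles, and those cycles sum to $e$. Add them to $H$ in their own locales. The result has the public margins and lies cellwise between $H$ and $H'$. So it is a valid extension of $\widetilde H^0$, within distance $B\|e\|_1$ of $H$.

The error of $\mathrm{Fit}_\infty$ is therefore at most $2Bk\|\eta^0\|_\infty+2\|\eta^1\|_\infty$. Since $\mathbb E\|\eta^0\|_\infty=O(\log(2k)/\epsilon)$, the theorem follows from (1). ∎

## C. PROOF OF THEOREM 3

### C.1 The Collapsible Case

Let $\mathcal F$ be collapsible onto $U$, and let $T$ be valid with marginal $H_U$. Let $G$ be a nonnegative integer histogram on $U$ satisfying the obvious constraints, and put $e=G-H_U$.

In each cell $z$ with $e[z]<0$, delete any $|e[z]|$ records of $T$. In each cell with $e[z]>0$, insert $e[z]$ records whose attributes outside $U$ are blank. The deleted and inserted records have equal marginals on every $F\cap U$.

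Fix a component $D$. Its boundary lies in some $F\cap U$, so there is a bijection from deleted to inserted records that preserves the values on $\partial D$. Copy the values on $D$ along this bijection. Do this for every component.

Each $F\in\mathcal F$ lies in $U$ or in a single set $D\cup\partial D$. Hence all public marginals are preserved, and we have a valid extension of $G$. This shows that the obvious constraints are complete. Moreover, the count of any set of records inside a cell $z$ has changed by at most $|e[z]|$.

Apply this with $U=S^{t-1}$ and $G=\widetilde H^{t-1}$. Wave $t$ then has a candidate within distance $\|\widetilde H^{t-1}-H^{t-1}\|_\infty$ of $H^t$. So
$$\|\widetilde H^t-H^t\|_\infty\le\|\widetilde H^{t-1}-H^{t-1}\|_\infty+2\|\eta^t\|_\infty.$$
The first wave has error at most $2\|\eta^0\|_\infty$. Summing and using (1) proves (a).

### C.2 The Non-Collapsible Case

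Choose $U=S^t$ and a component $D$ whose boundary $P$ lies in no member of $\mathcal F$. Call a subset of $P$ *local* if it lies in a member of $\mathcal F$ that meets $D$. Singletons are local, and $P$ is not.

In the tables constructed below, all attributes of $D$ take the same value within a record, which we call its *label*. Attributes outside $P\cup D$ are constant. Because $D$ is connected, the public marginals force the attributes of $D$ to agree in every valid table. They also fix the marginal on each local set within each label.

**Incompleteness.** Take one record for each even-parity point of $\{0,1\}^P$, with distinct labels. Singletons are local, so public knowledge determines the marginal on $P$. Replacing the even points by the odd points preserves every marginal on $U$ that omits an attribute of $P$. The result satisfies the obvious constraints but is not extendable.

**Lifting the hard instance.** Let $P'\subseteq P$ be a minimal non-local set, so $|P'|\ge2$. Use two of its attributes as the rows and columns of Appendix A, with
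$$s=\lfloor q/(7\cdot2^{|S|})\rfloor,\qquad r=3,\qquad c=3s+1,\qquad M=\lceil1/\epsilon\rceil.$$
Let $v$ range over the $0/1$ assignments to the other $|P|-2$ attributes of $P$. Write $\chi(v)=(-1)^{\sum_i v_i}$, and let $\bar v$ be the restriction of $v$ to $P\setminus P'$.

Lift a vector $x$ as follows. For each $\ell$ and $v$, take a copy of locale $\ell$, with parameter $x_\ell$ if $\chi(v)=1$ and parameter $N_\ell-x_\ell$ otherwise. Give its records the values $v$ and the label $(\ell,\bar v)$. At most $q$ labels are needed.

**All lifts have the same public marginals.** Increasing $x_\ell$ by one adds $\chi(v)g_\ell$ to copy $v$. If $F$ omits an attribute of $P'$, summing over that attribute cancels the change. Otherwise $F\supseteq P'$, so $F$ does not meet $D$ and does not see the labels. It omits some attribute of $P\setminus P'$, and summing over that attribute cancels the change. Let $\mathcal C$ consist of these common marginals.

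**The form of a valid table.** Within label $(\ell,\bar v)$, the local singletons confine the values on $P$ to a $2\times\dots\times2$ box on $P'$. Every proper subset of $P'$ is local, so all proper marginals of this box are fixed. Two tables on the box with the same proper marginals differ by a multiple of the alternating sign pattern.

Hence there is a number $x_{\ell,\bar v}\in\{0,\dots,N_\ell\}$ such that the cells where $\chi g_\ell$ is positive contain $x_{\ell,\bar v}$ people and the others contain $N_\ell-x_{\ell,\bar v}$. Let $\bar x_\ell$ be its average over $\bar v$. By (5), the sum of $f(\text{row},\text{column})\chi(v)$ over all records equals a constant plus
$$2^{|P|-2}\,(\bar x_{\rm city}-\Lambda\bar x_{\rm ham}).$$
So the release on $U$ determines $\phi=\bar x_{\rm city}-\Lambda\bar x_{\rm ham}$.

**The lower bound.** Lift the four tables of Appendix A. By (4), $X$ and $X^+$ can be given the same projection onto $U$, and so can $Y$ and $Y^-$. As in (6), the released $\bar x_{\rm city}$ is wrong by at least $M\Lambda/2$ with probability at least $p$ on $X^+$ and at least $p'$ on $Y^-$.

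In that event some $x_{{\rm city},\bar v}$ is wrong by at least as much. So some cell of the marginal on $P\cup D$ is *undercounted* by at least $M\Lambda/2$. The true records in that cell are identical, so a cell of $H$ is undercounted by at least the same amount.

The lifts of $X$ and $Y$ differ in $2^{|P|-1}M\le2^{|S|}/\epsilon$ records. Group privacy gives $p'\ge e^{-2^{|S|}}(1-p)$, and hence $p+p'\ge e^{-2^{|S|}}$. On $X^+$ or on $Y^-$, the expected error is at least $e^{-2^{|S|}}2^s/(4\epsilon)$. Finally, $s\ge q/(14\cdot2^{|S|})$. ∎

## D. PROOFS OF LEMMA 1 AND THEOREM 4

### D.1 Lemma 1

Let $x$ be the flow of a valid extension of $H^0$. Tighten the bounds to
$$l'=\max(l,x-E),\qquad u'=\min(u,x+E).$$
It suffices to verify (2) for $b_G$ with these bounds.

Fix $W$. Let $J^+$ be the arcs leaving $W$ with $u'<u$, and $J^-$ the arcs entering $W$ with $l'>l$. If both sets are empty, (2) holds because $G$ is extendable. Otherwise (2) reads
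$$b_G(W)-u(\mathrm{out}\,W\setminus J^+)+l(\mathrm{in}\,W\setminus J^-)\le x(J^+)-x(J^-)+E|J|.$$
The left side is at most $\psi_J(G)\le\psi_J(H^0)+E|J|$.

For any $W'$ that fits $J$, flow conservation gives $b_{H^0}(W')=x(\mathrm{out}\,W')-x(\mathrm{in}\,W')$. Since $l\le x\le u$, it follows that $\psi_J(H^0)\le x(J^+)-x(J^-)$. This proves (2). ∎

### D.2 The Upper Bound

Use the cut queries, with size $|\psi_J|=|J|$, together with the $k$ cell counts, each of size 1. There are at most $(7|\Omega|)^j$ queries of size $j$. Set
$$\tau=\lfloor k\log_2(n+1)\rfloor+1,\quad\beta=\frac1{3\tau n},\quad\epsilon_0=\frac{\epsilon}{4\sqrt{2\tau\ln(1/\delta)}},\quad\Delta=\frac2{\epsilon_0}\ln\frac{14|\Omega|}{\beta}.$$

**The mechanism.** Start with a pool of all extendable first-wave histograms. There are at most $(n+1)^k<2^\tau$ of them. Repeat the following steps.

1. For each query $\psi$, compute a median $\mu_\psi$ of its values on the pool.
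2. Give the option *stop* score 0. For $\sigma=\pm1$, give the option $(\psi,\sigma)$ score $\sigma(\mu_\psi-\psi(H^0))-\Delta|\psi|$. Select an option as in Section 6.3.
3. If $(\psi,\sigma)$ is selected, delete from the pool every $G$ with $\sigma(\psi(G)-\mu_\psi)\ge0$.
4. If *stop* is selected, end the loop and publish an extendable $G$ with $|\psi(G)-\mu_\psi|\le2\Delta|\psi|$ for all $\psi$, chosen by a fixed rule.

If the pool empties, or no such $G$ exists, publish a fixed extendable histogram. Each deletion removes at least half the pool, so there are at most $\tau$ rounds. For the second wave, run the second wave of $\mathrm{Fit}_\infty$.

**Privacy.** In the first wave only step 2 reads the data. By (3), that wave is $(\epsilon/2,\delta)$-DP. The second wave is $\epsilon/2$-DP.

**Accuracy.** Call a round *bad* if it deletes $H^0$, or if it stops while some score exceeds $\Delta$.

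An option that deletes $H^0$ has score at most $-\Delta|\psi|$. The option *stop* has selection weight 1. So the probability of deleting $H^0$ in a given round is at most
$$2\sum_{j\ge1}(7|\Omega|)^j\left(\frac{\beta}{14|\Omega|}\right)^j\le2\beta.$$
The probability of a bad stop is at most $e^{-\epsilon_0\Delta/2}\le\beta$. Hence some round is bad with probability at most $3\beta\tau=1/n$. The error never exceeds $n$, so this event contributes at most 1 to its mean.

If no round is bad, the pool always contains $H^0$, so the procedure must stop. At that point $|\mu_\psi-\psi(H^0)|\le2\Delta|\psi|$ for every query. Thus $H^0$ itself qualifies in step 4, and the published $G$ satisfies
$$|\psi(G)-\psi(H^0)|\le4\Delta|\psi|\quad\text{for all }\psi.$$
The first-wave error is at most $4\Delta$. By Lemma 1, the second wave has a candidate within distance $\lceil4\Delta\rceil$ of $H$, so its error is at most $\lceil4\Delta\rceil+2\|\eta^1\|_\infty$. The value of $\Delta$ and (1) give the stated bound. ∎

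### D.3 The Lower Bound

Put $p=k-1$ and $M=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$. There is a list of $m=O(p^2)$ vectors $y_1,\dots,y_m\in\{\pm1\}^p$ such that a random member has four-wise independent uniform coordinates [3]. For $e\in\mathbb R^p$ and random $j$, the variable $\langle y_j,e\rangle$ has second moment $\|e\|_2^2$ and fourth moment at most $3\|e\|_2^4$. Hölder's inequality gives
$$\frac1m\sum_j|\langle y_j,e\rangle|\ge\frac{\|e\|_2}{\sqrt3}\ge\frac{\|e\|_1}{\sqrt{3p}}.\tag{7}$$

**The instance.** The first wave has buckets $0,1,\dots,p$. The second wave adds one of $2m$ regions $(j,\pm)$, each with public population $pM$. Region $(j,\pm)$ is open only to bucket 0 and to the buckets $i$ with $y_j[i]=\pm1$.

For $z\in\{0,1\}^p$ and $j\le m$, define a valid table $T_{z,j}$ as follows. For each $i$, a fixed group of $M$ people lives in region $(j,y_j[i])$. They belong to bucket $i$ if $z_i=1$, and to bucket 0 otherwise. Everyone else belongs to bucket 0 and fills the remaining places. The first-wave table depends only on $z$.

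**Accuracy forces small first-wave error.** Let $e$ be the first-wave error on buckets $1,\dots,p$. Let $E^*$ be the worst-case expected error. On input $T_{z,j}$, let $a_\pm$ be the sum of $e_i$ over the $i$ with $y_j[i]=\pm1$.

In the true table, everyone in those buckets lives in region $(j,\pm)$. So any valid extension overcounts bucket 0 in that region by at least $-a_\pm$. Also, the first-wave total of bucket 0 is wrong by $|a_++a_-|$. Therefore
$$|\langle y_j,e\rangle|=a_++a_--2\min(a_+,a_-)$$
is at most three times the error. The law of $e$ does not depend on $j$. Averaging over $j$ and using (7),
$$\mathbb E\|e\|_1\le3\sqrt{3p}\,E^*\quad\text{for every }z.$$

**Stability forces large first-wave error.** Flipping $z_i$ changes $M$ records of $T_{z,1}$ and changes the count of bucket $i$ by $M$. It moves the first release by at most $1/2$ in total variation. For uniform $z$, we thus have $|e_i|\ge M/2$ with probability at least $1/4$, and so $\mathbb E\|e\|_1\ge pM/8$. Combining the two bounds,
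$$E^*\ge\frac{M\sqrt p}{24\sqrt3}\ge\frac{\sqrt{k-1}}{170\,\epsilon}.\qquad∎$$

## E. PROOF OF THEOREM 5

**Upper bound.** Let $\widetilde H$ be the final output of $\mathrm{Fit}_1$, and put $z=\widetilde H-H$. If $g\sqsubseteq z$, then also $z-g\sqsubseteq z$. By induction on $\|z\|_1$, we can therefore write $z=\sum_jg_j$ with primitive moves $g_j\sqsubseteq z$.

Fix $t$, and let $y$ be the sum of the $g_j$ with $t(g_j)=t$. For every $Q\in\mathcal Q$, the value $Q(\widetilde H-y)$ lies between $Q(H)$ and $Q(\widetilde H)$. So $\widetilde H-y$ is valid. It agrees with $\widetilde H$ before wave $t$, so its marginal on $S^t$ was a candidate. Hence
$$\|z^t-\eta^t\|_1\le\|z^t-y^t-\eta^t\|_1.$$
The cells of wave $t$ belong to $\mathcal Q$, so $\|z^t-y^t\|_1=\|z^t\|_1-\|y^t\|_1$. The triangle inequality now gives
$$\sum_{j:\,t(g_j)=t}\|g_j^t\|_1=\|y^t\|_1\le2\|\eta^t\|_1.$$
By the definition of $\Gamma$, the error is at most $2\Gamma\sum_t\|\eta^t\|_1$. Its mean is at most $4wK\Gamma/\epsilon$.

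**Lower bound.** Let $g$ attain $\Gamma$. Put $t=t(g)$ and $\epsilon=2/\|g^t\|_1\le1$. Let $H$ and $H'$ be the negative and positive parts of $g$, so that $H'-H=g$. Let $\mathcal C$ say that each $Q\in\mathcal Q$ lies between $Q(H)$ and $Q(H')$. Since $g$ is primitive, these are the only two valid histograms. They differ in wave $t$, so the release in that wave determines the final output.

Order the records so that the projections onto $S^t$ differ in $1/\epsilon$ records. These projections are also those of two full tables, not necessarily valid, that differ in $1/\epsilon$ records. So the two distributions of the wave-$t$ release are within a factor $e$. On one of the inputs, the wrong histogram is output with probability at least $1/(1+e)$. The expected error there is at least
$$\frac{\Gamma\|g^t\|_1}{1+e}\ge\frac{\Gamma}{2\epsilon}.$$

**Laminar families.** The cells of all waves form one laminar family. The other queries, together with the total, form a second. Let $z$ be primitive. Consider the polytope of real vectors $g$ with sum zero such that $Q(g)$ lies between $0$ and $\operatorname{sign}Q(z)$ for every $Q\in\mathcal Q$.

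By Section 6.1, its vertices are integral. It contains a small positive multiple of $z$, so it has a nonzero vertex $g$. Then $g\sqsubseteq z$, and hence $g=z$. So every cell of every $z^t$ lies in $\{0,\pm1\}$. A nonzero integer vector with sum zero has $\ell_1$ norm at least 2, which gives $\Gamma\le1/2$. ∎
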